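# Rapidly Mixing Graphical Models with No Small Convex Program for Structured Prediction

Claude

*Autonomous unpublished manuscript*

This manuscript proves an unconditional limit on the convex approach to approximated structured prediction of Hazan and Urtasun [11]. There are bounded-degree graphical models on which Gibbs sampling and naive mean field both succeed, yet every accurate program of their kind has size $\exp(\Omega(n^{2/5}))$. The same holds for linear, semidefinite and entropic programs.

The labels are $y\in\{\pm1\}^n$. An *interaction of degree* $\Delta$ is a function $f(y)=\sum_\alpha f_\alpha(y_\alpha)$ with $|f_\alpha|\le1$, in which every factor has at most $\Delta$ variables and every variable is in at most $\Delta$ factors. The interaction is fixed and known, and only the unary parameters $\theta$ are learned:
$$
p_\theta(y)=e^{\theta^\top y+f(y)-A(\theta)},\qquad A(\theta)=\ln\sum_y e^{\theta^\top y+f(y)} .
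$$
We identify functions on $\{\pm1\}^n$ with their multilinear extensions. With $H$ the binary entropy, the mean field approximation is
$$
A_{\rm MF}(\theta)=\max_{\mu\in[-1,1]^n}\Big\{\theta^\top\mu+f(\mu)+\sum_a H\Big(\frac{1+\mu_a}2\Big)\Big\}.
$$

Maximum likelihood minimizes $A(\theta)-\hat\mu^\top\theta$, where $\hat\mu$ is the empirical mean. The program of [11] replaces $A$ by a minimum, over messages, of a sum of soft-max terms, so that messages and parameters can be optimized together. One would hope that larger regions, better entropies or auxiliary variables make such a replacement accurate whenever the model is easy.

To cover these options, define a *convex formulation* to be a function
$$
F(\theta)=\inf_\lambda\{\ell_0(\theta,\lambda):\ \ell_j(\theta,\lambda)\in\mathcal K_j,\ j=1,\dots,m\}.
$$
The $\ell_j$ are affine, and affine equations may be added freely. Each $\mathcal K_j$ is either the cone of positive semidefinite $r_j\times r_j$ matrices, or any convex subset of $\mathbb R^4$, in which case $r_j=1$. The *size* is $\sum_j r_j$. These programs are convex by construction. They may depend on $f$ arbitrarily, and need not be efficiently constructible or bound $A$ from either side.

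Accuracy guarantees for convex variational methods are known for dense and low threshold rank models (cf. [12, 19]). The closest lower bounds concern polytopes (cf. [7, 14]), and are now exponential or nearly so even for approximate semidefinite formulations (cf. [6, 13]). They apply to log-partition functions at low temperature. The matching polytope is a tractable example with no small formulation (cf. [17, 20]), but it has polynomial-size relaxations for any fixed relative error.

In our models the marginal polytope of the learned parameters is a cube, the interaction has an arbitrarily small Hessian, and the error is linear in $n$. We know of no earlier size lower bound in this regime. The models are built for the purpose, their constants are very large, and the exponent $2/5$ may not be optimal.

**Claim 1.** *For $\epsilon,c_v,c_\alpha\ge0$, the replacement for $A$ in Theorem 1 of [11] is a convex formulation of size at most twice its number of exponentials. This holds for any choice of regions, features and auxiliary labels.*

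**Proof:** Each term has the form $\tau\ln\sum_j e^{a_j/\tau}$, with $\tau\ge0$ and $a_j$ affine in the parameters and messages. For $\tau>0$ it is at most $t$ exactly when there are $s_j\ge e^{(a_j-t)/\tau}$ with $\sum_js_j\le1$. For $\tau=0$ the constraints are $a_j\le t$. □

The regularizer of [11] adds $n$ constraints. Tree-reweighted, conditional entropy, log-determinant and Lasserre-based bounds (cf. [9, 19, 24]) also become convex formulations on passing to their conic duals.

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 1.** *For every $\kappa>0$ and $R\ge1$ there are constants $\Delta,B,c>0$ with the following property. For arbitrarily large $n$ there are an interaction $f$ of degree $\Delta$ and a number $\mathcal E\ge cn$ such that:*

*(a) $\|\nabla^2f\|\le\kappa$ on $[-1,1]^n$. For every $\theta\in\mathbb R^n$, the single-site Gibbs sampler for $p_\theta$ has relaxation time at most $2n$.*

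*(b) For every $\theta\in\mathbb R^n$, the mean field objective is strongly concave and $0\le A(\theta)-A_{\rm MF}(\theta)\le\mathcal E/R$.*

*(c) Every convex formulation $F$ with $|F-A|\le\mathcal E$ on $\Theta=[-B,B]^n$ has size at least $\exp(cn^{2/5})$.*

**Proof:** We construct $f$ and deduce the theorem from Lemmas 1–5 below.

*Constants.* Fix a smooth $\gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put
$$
C_0=\|\gamma'\|_\infty+\|\gamma''\|_\infty+1,\qquad \beta=\min\{\kappa/C_0,\,1/200\}.
$$
Let $q\ge32/\beta^2$ be a power of two, $k=q+1$ and $\tau=9^{-2k}$. Fix a smooth odd $\varphi:\mathbb R\to[-1,1]$ that equals $1$ on $[\tau,\infty)$.

Next choose $L$ large and put $\delta=L^{-10}$. Choose $B\ge1$ with $1-\tanh B\le\delta/2$, and then $D\ge\delta^{-2}$ large. Finally let $N\to\infty$. Here and in Lemmas 1–3, $C$ denotes constants that depend only on $k$, $\varphi$ and $\gamma$. A bar denotes the average of the coordinates of a vector.

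*The model.* For $r\le D$ and $l\le2k$, let $\pi_{r,l}$ be permutations of $[N]$. Each $\pi_{r,1}$ is the identity, and the others are independent and uniform. We fix an outcome that satisfies Lemma 1. The *check* $(i,r)$ is the tuple $(\pi_{r,l}(i))_{l\le2k}$. Define
$$
\chi_{ir}(x)=\prod_{l=1}^{2k}x_{\pi_{r,l}(i)},\qquad \psi_i(x)=\prod_{l=1}^{k}x_{\pi_{1,l}(i)} .
$$
Let $P_{lm}(j,j')$ be $1/D$ times the number of checks with $j$ in position $l$ and $j'$ in position $m$. These matrices are doubly stochastic. Write $P=P_{12}$.

The label is $y=(w,b,u)$, with $w,b\in\{\pm1\}^N$ and $u\in\{\pm1\}^{N\times D}$, so $n=(D+2)N$. For $v\in[-1,1]^N$ define one round of parallel decoding (cf. [22]) by
$$
a_i(v)=\frac1D\sum_r u_{ir}\prod_{l=2}^{2k}v_{\pi_{r,l}(i)},\qquad \mathrm{Dec}(v)_i=\varphi(a_i(v)).
$$
Let $\hat w$ be the result of 36 rounds started from $w$, and set
$$
c_i=\frac1D\sum_ru_{ir}\chi_{ir}(\hat w),\qquad h_i=\sum_jP_{ij}\big(w_j\hat w_j-L(1-c_j)\big),
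$$
$$
f(y)=\beta\sum_i b_i\,\psi_i(\hat w)\,\gamma(h_i). \tag{1}
$$
This interaction has degree bounded independently of $N$. We take $\mathcal E=\beta^2N/20$.

Informally, $u$ holds the parities of a hidden word and $w$ is a noisy copy of it. The score $h_i$ tests whether decoding succeeded. Since errors are corrected, $f$ reacts only weakly to $w$. A small formulation, however, cannot exclude a fictitious low-weight word that satisfies every check and reverses every $\psi_i$.

*Part (a).* Lemma 3 gives $\|\nabla^2f\|\le\kappa$ at the vertices of the cube, and multilinearity extends this to its interior. We use the following theorem of [1]. There is an absolute $\kappa_0\in(0,1/3]$ such that $\max\|\nabla^2f\|\le\kappa_0$ implies, for all $\theta$ and all functions $g$,
$$
\mathrm{Var}_{p_\theta}g\le2\sum_a\mathbb E\,\mathrm{Var}(g\mid y_{-a})\le2\,\mathbb E\|\nabla g\|^2 . \tag{2}
$$
We may assume $\kappa\le\kappa_0$. The first inequality is the stated bound on the relaxation time.

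*Part (b).* The mean field objective has Hessian at most $-(1-\kappa)I$, and $A_{\rm MF}\le A$ always holds.

Put $\Phi=\max_y\|\nabla^2f(y)\|_F^2$, $e=\mathbb E_{p_\theta}\nabla f$ and $G(y)=f(y)-e^\top y$. For $s\in[0,1]$ let $\nu_s\propto\exp((\theta+e)^\top y+sG(y))$. Then $\nu_0$ is a product measure, $\nu_1=p_\theta$, and every $\nu_s$ satisfies (2).

Let $V=\max_s\mathrm{Var}_{\nu_s}G$. For a unit vector $v$, (2) gives $\mathrm{Var}_{\nu_s}(v^\top\nabla f)\le2\kappa^2$. Hence
$$
\Big|\frac{d}{ds}\mathbb E_{\nu_s}v^\top\nabla f\Big|=|\mathrm{Cov}_{\nu_s}(v^\top\nabla f,G)|\le\sqrt{2\kappa^2V},
$$
so $\|\mathbb E_{\nu_s}\nabla f-e\|^2\le2\kappa^2V$. Applying (2) to $G$ and to each coordinate of $\nabla f$ yields $V\le2(2\Phi+2\kappa^2V)$, and so $V\le8\Phi$. Therefore
$$
A-A_{\rm MF}\le \mathrm{KL}(\nu_0\|\nu_1)=\int_0^1(1-s)\mathrm{Var}_{\nu_s}G\,ds\le4\Phi .
$$
By Lemma 3 this is at most $CL^{-6}N$, which is below $\mathcal E/R$ for large $L$.

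*Part (c).* For $x\in\{\pm1\}^N$ let $\sigma(x)=(x,\psi(x),\chi(x))\in\{\pm1\}^n$, and write $\odot$ for the coordinatewise product. Replacing $y$ by $\sigma(x)\odot y$ replaces $\hat w$ by $x\odot\hat w$ and preserves every $h_i$. It therefore preserves $f$.

Let $\theta^0$ equal $1$ on $w$, $-\beta/2$ on $b$ and $B$ on $u$. Put $A_0=A(\theta^0)$, $\mu=\nabla A(\theta^0)$ and $\theta(x)=\sigma(x)\odot\theta^0$. By the symmetry,
$$
A(\theta(x))=A_0,\qquad\nabla A(\theta(x))=\sigma(x)\odot\mu .
$$

Take $\tilde{\mathbb E}$ and $K=\Omega(N)$ from Lemma 1, and let $t=\beta^2/(64kB(D+2))$. For a function $W$ on $\{\pm1\}^N$ with Fourier coefficients $\hat W(S)$, define
$$
\mathcal RW(x)=\sum_{|S|\le2K}e^{-t|S|}\,\tilde{\mathbb E}[z^S]\,\hat W(S)\,x^S,\qquad x^S=\prod_{i\in S}x_i. \tag{3}
$$
Here $|\tilde{\mathbb E}z^S|\le1$, because $\tilde{\mathbb E}(z^{S'}\pm z^{S''})^2\ge0$ for the two halves $S',S''$ of $S$.

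Each $\sigma_a$ is a monomial of degree at most $2k$. Thus $\mathcal R\theta(x)=\rho\odot\theta(x)\in\Theta$, where $|\rho_a-\tilde{\mathbb E}\sigma_a|\le2kt$. Convexity of $A$, Lemma 1(iii) and Lemma 2 give, for every $x$,
$$
\begin{aligned}
A(\mathcal R\theta(x))-A_0&\ge\sum_a\mu_a\theta^0_a(\rho_a-1)\\
&\ge\beta\sum_i\mathbb E_{p_{\theta^0}}b_i-\frac{2N}q-o(N)-2ktBn\ \ge\ \frac{\beta^2N}8 .
\end{aligned} \tag{4}
$$

Suppose that $F$ has error at most $\mathcal E$ on $\Theta$ and size below $\exp(cn^{2/5})$, with $c$ small. Add the constraint $\ell_0\le A_0+\mathcal E+1$. For each $x$ there is still a feasible point $W(x)=(\theta(x),\lambda(x))$.

Lemma 5 with $\eta=1/(Bn)$ gives an $x$ and a feasible point whose parameter $\theta'$ lies in $\Theta$ and satisfies $\|\theta'-\mathcal R\theta(x)\|_1\le2$. Since $A$ is 1-Lipschitz in $\ell_1$,
$$
A(\mathcal R\theta(x))\le F(\theta')+\mathcal E+2\le A_0+\beta^2N/10+3 .
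$$
This contradicts (4) for large $N$. □

Call a doubly stochastic $N\times N$ matrix $Q$ *diffuse* if $\|Q-\mathbf 1\mathbf 1^\top/N\|\le\delta$. This property survives transposition, averaging, and multiplication by doubly stochastic matrices. For large $N$ the entries of a diffuse matrix are at most $2\delta$.

**Lemma 1.** *If $D$ is large, the following hold with probability $1-o(1)$.*

*(i) $P_{lm}$ is diffuse for all $l\ne m$.*

*(ii) For all $z\in[-1,1]^N$,*
$$
\frac1N\sum_i\Big|\frac1D\sum_r\prod_{l=2}^{2k}z_{\pi_{r,l}(i)}-\bar z^{\,2k-1}\Big|\le\delta .
$$

*(iii) There are $K=\Omega(N)$ and a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2K$ in $z\in\{\pm1\}^N$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le K$. It satisfies $\tilde{\mathbb E}\chi_{ir}=1$ and $\tilde{\mathbb E}\psi_i=-1$ for all $i,r$, and $\tilde{\mathbb E}z_i=1-2/q$ for all but $o(N)$ indices $i$.*

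**Proof:** (i) The matrix $P_{lm}$ is an average of $D$ independent uniform permutation matrices. The norm of such an average on $\mathbf 1^\perp$ converges in probability to $2\sqrt{D-1}/D$ (cf. [2]).

(ii) Fix sign vectors $z^1,\dots,z^{2k}$. The average of $\prod_lz^l_{\pi_{r,l}(i)}$ over all checks has mean $\prod_l\overline{z^l}$. A transposition in one permutation changes it by at most $4/(ND)$. By Azuma's inequality it deviates by more than $\delta$ with probability at most $2e^{-\delta^2ND/(64k)}$.

For large $D$ we may take a union bound over the $2^{2kN}$ choices. Multilinearity extends the estimate to vectors in $[-1,1]^N$. Now take $z^l=z$ for $l\ge2$, and let $z^1$ consist of the signs of the differences in (ii).

(iii) The *excess* of a set of $j$ checks is $2kj$ minus the number of distinct indices they contain. To bound it we may treat $\pi_{r,1}$ as uniform too, since this only reindexes the checks.

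Expose the entries of $j\le N/(4k)$ given checks one at a time. Each repeats an earlier index with probability at most $4kj/N$. So the probability that some $j$ checks have excess above $5j/4$ is at most
$$
(eND/j)^j\,2^{2kj}\,(4kj/N)^{5j/4}=\big(O(1)\,(j/N)^{1/4}\big)^j .
$$
The sum over $j\le8K$ is $o(1)$ when $K/N$ is a small constant. Also, the expected number of checks with a repeated index is $O(1)$. We may therefore assume that every $j\le8K$ checks have excess at most $5j/4$, and that only $o(N)$ checks repeat an index.

The functional follows the construction of [10, 21], with the low-weight encoding idea of [8]. Consider the code
$$
\mathcal C_0=\{((\alpha+\alpha's)_{s\in\mathbb F_q},\,\alpha'):\alpha,\alpha'\in\mathbb F_q\}\subset\mathbb F_q^k .
$$
Every word has either $1$ or $q+1$ zeros, and both numbers are odd. Any two coordinates of a uniform word of $\mathcal C=\mathcal C_0\times\mathcal C_0$ are independent and uniform. Hence a nontrivial additive character that is trivial on $\mathcal C$ involves at least three positions.

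Introduce variables $\xi\in\mathbb F_q^N$. Their additive characters take the values $\pm1$. A *derivation of length* $j$ is a product over $j$ distinct checks, in which each check contributes one nontrivial character that is trivial on $\mathcal C$, applied to its entries.

If $j\le8K$, at most $5j/2$ positions in these checks hold a repeated index. The derived character therefore involves at least $3j-5j/2=j/2$ variables.

For a character $\omega$ that involves at most $2K$ variables, set $\tilde{\mathbb E}\omega=1$ if it has a derivation of length at most $4K$, and $\tilde{\mathbb E}\omega=0$ otherwise. On characters that involve at most $K$ variables, the relation $\tilde{\mathbb E}[\omega\omega']=1$ is an equivalence. Indeed, multiplying two derivations gives one of length at most $8K$, and if it involves at most $2K$ variables then its length is at most $4K$. The moment matrix thus consists of all-ones blocks and is positive semidefinite.

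Put $z_i=-1$ if $\xi_i=0$, and $z_i=1$ otherwise. On the variables of one check, $\tilde{\mathbb E}$ is a true distribution under which the entries lie in $\mathcal C$. This gives $\tilde{\mathbb E}\psi_i=-1$ and $\tilde{\mathbb E}\chi_{ir}=1$.

Finally, a derived character that involves exactly one variable has length at most two. Length two is impossible, since at most four of its six or more positions hold repeated indices. Length one requires a check with a repeated index. So all but $o(N)$ of the $\xi_i$ are uniform, and for these $\tilde{\mathbb E}z_i=1-2/q$. □

Since $P$ is diffuse, the scores always satisfy
$$
\|h-\bar h\mathbf 1\|\le3L\delta\sqrt N,\qquad \bar h=\overline{w\odot\hat w}-L(1-\bar c). \tag{5}
$$

**Lemma 2.** *Let $x\in\{\pm1\}^N$ and $\delta\le\varepsilon\le(2k+1)/L$. Suppose that the average of $|u_{ir}-\chi_{ir}(x)|$ is at most $\varepsilon$, and that $\overline{w\odot x}\ge1/9$. Then in each decoding round $x_ia_i\ge2\tau$ for all but $C\varepsilon N$ indices.*

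*Moreover, $\sum_i\mathbb E_{p_{\theta^0}}b_i\ge\beta N/4$.*

**Proof:** Suppose that the input $v$ of a round has $\bar z\ge1/9$, where $z=x\odot v$. Then
$$
x_ia_i(v)=\frac1D\sum_ru_{ir}\chi_{ir}(x)\prod_{l\ge2}z_{\pi_{r,l}(i)} .
$$
By Lemma 1(ii), these numbers are at average distance at most $\varepsilon+\delta$ from $\bar z^{\,2k-1}\ge9\tau$. Markov's inequality gives the assertion for this round. The output equals $x_i$ at all but $C\varepsilon N$ indices, so for large $L$ the argument applies to the next round.

For the second assertion, $|f|\le\beta N$ implies that $p_{\theta^0}$ is at most $e^{N/100}$ times the product measure with fields $\theta^0$. Under that product measure, Hoeffding's inequality gives $\bar w\ge0.6$ and $1-\bar u\le\delta$, except with probability $2e^{-N/80}$. So both inequalities hold with probability $1-o(1)$ under $p_{\theta^0}$.

On this event, the first assertion with $x=\mathbf 1$ and $\varepsilon=\delta$ shows that $\hat w_i=1$ for all but $C\delta N$ indices. Hence $\bar h\ge0.6-CL\delta$. By (5), $g_i:=\psi_i(\hat w)\gamma(h_i)$ equals $1$ for at least $99\%$ of the indices.

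Since $\mathbb E[b_i\mid w,u]=\tanh(\beta(g_i-1/2))$, the average of $\mathbb Eb_i$ is at least $0.98\tanh(\beta/2)-0.03\beta\ge\beta/4$. □

**Lemma 3.** *If $L$ is large, then at every $y\in\{\pm1\}^n$,*
$$
\|\nabla^2f(y)\|\le C_0\beta,\qquad\|\nabla^2f(y)\|_F^2\le CL^{-6}N .
$$

**Proof:** Let $\beta\tilde f$ be the smooth function that formula (1) defines on the solid cube. The diagonal of $\nabla^2f(y)$ vanishes. Each other entry is the average of the same entry of $\beta\nabla^2\tilde f$ over a two-dimensional face through $y$.

Let $\mathcal N$ be the union of these faces. For a matrix-valued function $Y$, let $[Y]$ be the entrywise supremum of $|Y|$ over $\mathcal N$. It suffices to bound $[\nabla^2\tilde f]$.

*Crude bounds.* Give weight $1/D$ to each coordinate of $u$, and weight $1$ to all other inputs and intermediate values. Since the $\pi_{r,l}$ are permutations, each layer of (1), apart from the multiplication by $L$, has two properties:

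- For one output, the suprema of the absolute values of all its first and second partial derivatives sum to at most $C$.
- For one input, the corresponding suprema over derivatives that involve it, summed over all outputs, total at most $C$ times its weight.

By the chain rule, both properties survive a bounded number of compositions. The multiplication by $L$ costs a factor $L$ in first derivatives and $L^2$ in second derivatives.

Thus a row of $[\nabla^2\tilde f]$ sums to at most $CL^2/D$ if it is indexed by $u$, and to at most $CL^2$ otherwise. The operator norm of a matrix is at most the geometric mean of its largest absolute row and column sums. So the blocks that involve $u$ have norm at most $CL^2/\sqrt D\le CL^2\delta$.

*The remaining blocks.* Let $v$ be the output of the first 18 rounds, and let $J=\partial v/\partial w$. Write $\tilde f=\Psi(v,w,b)$, where $\Psi$ includes the last 18 rounds. The Hessian in $(w,b)$ has the *direct* terms $\Psi_{ww}$, $\Psi_{bw}$ and $\Psi_{wb}$, with
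$$
[\Psi_{ww}]\le\|\gamma''\|_\infty P^\top P,\qquad[\Psi_{bw}]\le\|\gamma'\|_\infty P .
$$
Together they contribute at most $C_0-1$ to the norm. Up to transposition, the *indirect* terms are
$$
J^\top\Psi_{vw},\qquad J^\top\Psi_{vb},\qquad J^\top\Psi_{vv}J,\qquad\sum_j\Psi_{v_j}\nabla^2v_j .
$$
We claim that each indirect term $Y$ satisfies
$$
[Y]\le CL^2Q\ \text{ entrywise for some diffuse }Q,\qquad \mathbf 1^\top[Y]\mathbf 1\le CL^{-7}N. \tag{6}
$$

The Jacobian of one round is dominated by $C\sum_{l\ge2}P_{1l}$. A nonnegative matrix with row and column sums at most $s$ is dominated by $s$ times a doubly stochastic matrix. This proves the first part of (6) for the terms that contain $J$.

In the last indirect term, $|\Psi_{v_j}|\le CL$. Expand $\nabla^2v_j$ by the chain rule. Each resulting term either has the Jacobian of $a(w)$ on both sides, or is a combination of the $\nabla^2a_i(w)$ with weights at most $CL$. The former are handled as before, and the latter are dominated by $CL\sum_{l\ne m}P_{lm}$.

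For the second part of (6), note that on $\mathcal N$ every $a_i$, in every round, varies by at most $C\delta$, and every $h_i$ varies by at most $CL\delta$. This holds because diffuse matrices have entries at most $2\delta$, and each round is $C$-Lipschitz in the maximum norm. There are two cases, according to the value of $\bar h$ at $y$.

Suppose first that $\bar h<1/8$. By (5), at most $CL^2\delta^2N$ indices have $h_i>3/16$. The other summands of (1) vanish near $\mathcal N$. Each remaining summand contributes at most $CL^2$ to $\mathbf 1^\top[Y]\mathbf 1$, which proves (6).

Suppose now that $\bar h\ge1/8$. Then $\bar c\ge1-1/L$ and $\overline{w\odot\hat w}\ge1/8$. Let $x$ be a sign vector with $x_i\hat w_i=|\hat w_i|$. Since $c_i\le|\hat w_i|$, we have $\|x-\hat w\|_1\le N/L$. Hence the hypotheses of Lemma 2 hold with $\varepsilon=(2k+1)/L$.

In each round, $\varphi'(a_i)$ therefore vanishes throughout $\mathcal N$ for all $i$ outside a set $U$ of size at most $CN/L$. The rows in $U$ of a diffuse matrix have operator norm at most $\sqrt{|U|/N}+\delta\le CL^{-1/2}$. Multiplying over 18 rounds gives $\|[J]\|\le CL^{-9}$, which proves (6) for the terms that contain $J$.

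The same estimate for the last 18 rounds gives $\sum_j[\Psi_{v_j}]\le CL^{-8}N$. The entries of each $[\nabla^2v_j]$ sum to at most $C$, so (6) holds for the last term too.

*Conclusion.* Take two nonnegative unit vectors and split each at height $L^3/\sqrt N$. The two low parts contribute at most $L^6\cdot CL^{-7}$ to the bilinear form of $[Y]$. A high part has $\ell_1$ norm at most $\sqrt N/L^3$. By diffuseness, the terms that involve a high part contribute at most $CL^2(L^{-3}+\delta)$. Thus $\|[Y]\|\le C/L$, and the operator norm bound follows for large $L$.

Every entry of $[\nabla^2\tilde f]$ is at most $CL^2\delta$, and the entries sum to at most $CL^2N$. Multiplying these gives the Frobenius bound. □

The next two lemmas follow the general plan of [14], which approximates a semidefinite factorization by low-degree squares and then applies a pseudo-expectation. Noise and bounded independence are used for related purposes in [6, 13]. We need arbitrarily weak noise on a fixed instance, so we prove the version we use.

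For matrix-valued functions on $\{\pm1\}^N$ write $\|M\|_2^2=\mathbb E_x\|M(x)\|_F^2$. The noise operator $T_t$ multiplies $x^S$ by $e^{-t|S|}$.

**Lemma 4.** *For $t\in(0,1]$ there are $c_t,C_t>0$ with the following property. Let $M(x)$ be an $r\times r$ matrix function with $0\preceq M\preceq I$. For every $K$ there is a sum $Q$ of squares of symmetric matrix polynomials of degree at most $K$ such that*
$$
\|T_tM-Q\|_2\le C_t\,r^2\exp(-c_tK^{2/5}).
$$

**Proof:** *A variance inequality.* Let $X\succeq0$ be a random matrix, and let $V=\mathbb EX^2-(\mathbb EX)^2$. We claim that
$$
\|V\|_F^2\le\tfrac12\,\mathbb E\|X^2\|_F^2 . \tag{7}
$$
Put $Z=(\mathbb EX^2)^{1/2}$. If $e$ is a unit eigenvector of $X-Z$ with eigenvalue $s$, then
$$
|e^\top(X^2-Z^2)e|=|s|\,e^\top(X+Z)e\ge s^2 .
$$
Hence $\mathrm{tr}(X-Z)^4\le\|X^2-Z^2\|_F^2$ (cf. [18]). Since $0\preceq V\preceq\mathbb E(X-Z)^2$, we obtain
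$$
\|V\|_F^2\le\mathbb E\|X^2-Z^2\|_F^2=\mathbb E\|X^2\|_F^2-\|Z^2\|_F^2 .
$$
Also $V\preceq Z^2$, so $\|V\|_F^2\le\|Z^2\|_F^2$. Adding the two bounds gives (7).

*A scalar approximation.* Let $|g|\le1$ and $0<\eta\le1$. We claim that $T_\eta g$ is within $L^4$ distance
$$
\zeta=\exp\big(-\pi K(\eta/4\pi)^{3/2}\big)
$$
of a polynomial of degree at most $K$. The argument is the complex-analytic method for tail spaces (cf. [5]). It uses the theorem that a symmetric Markov semigroup $T_z$ is a contraction on complex $L^4$ for $|\arg z|\le\pi/3$ (cf. [15]).

By duality it suffices to bound $\Lambda(\eta)$, where $\Lambda(z)=\mathbb E[g^*\,T_zg]$, $\|g^*\|_{4/3}\le1$, and $g^*$ is orthogonal to all polynomials of degree at most $K$. We have $|\Lambda|\le1$ on the sector. Also, $\Lambda$ is a polynomial in $e^{-z}$ that is divisible by $e^{-Kz}$.

The sector contains the segment from $\pi-i\pi$ to $\pi+i\pi$. The Schwarz lemma therefore gives $|\Lambda(z)|\le e^{-K(\mathrm{Re}\,z-\pi)}$ for $\mathrm{Re}\,z\ge\pi$. In particular $|\Lambda|\le e^{-\pi K}$ on the arc $|z|=4\pi$ of the sector.

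Thus $\Lambda(z)\exp(\pi K(z/4\pi)^{3/2})$ has modulus at most one on this arc and on the two bounding rays. The maximum principle gives $|\Lambda(\eta)|\le\zeta$.

*The iteration.* Let $m=\lceil K^{2/5}\rceil$, $\eta=t/m$ and $M_0=M$. Define
$$
G_j=T_\eta(M_j^{1/2}),\qquad M_{j+1}=T_\eta M_j-G_j^2 .
$$
The matrix $M_{j+1}(x)$ is the variance of $M_j^{1/2}$ at a noisy copy of $x$. So $0\preceq M_j\preceq I$ for all $j$, and (7) gives $\|M_m\|_2^2\le2^{-m}r$. Telescoping,
$$
T_tM=\sum_{j<m}T_{(m-1-j)\eta}(G_j^2)+M_m .
$$
Approximate the entries of $G_j$ symmetrically, within $\zeta$ in $L^4$, to obtain $\tilde G_j$ of degree at most $K$. Then $\|G_j^2-\tilde G_j^2\|_2\le3r^2\zeta$.

Applying noise to $\tilde G_j^2$ gives an average of squares of its translates. So $Q=\sum_jT_{(m-1-j)\eta}(\tilde G_j^2)$ has the required form. Its error is at most $3mr^2\zeta+2^{-m/2}\sqrt r$, and $K\eta^{3/2}$ has order $K^{2/5}$. □

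**Lemma 5.** *Let $\mathcal R$ be as in (3). Let $W$ map $\{\pm1\}^N$ into the feasible set of a convex formulation of size $s$, and let $\eta\in(0,1)$. Suppose that $K$ is large and $s/\eta\le\exp(c_tK^{2/5}/8)$. Then there are an $x$ and a point $W^0$ in the convex hull of the values of $W$ such that*
$$
\frac{\mathcal RW(x)+\eta W^0}{1+\eta}
$$
*is feasible.*

**Proof:** Take $M$ and $Q$ as in Lemma 4. Then $\tilde{\mathbb E}_zQ(x\odot z)\succeq0$ for every $x$. The difference between this function and $\mathcal RM$ arises from $T_tM-Q$ through a Fourier multiplier of modulus at most one. Parseval's identity and Markov's inequality give
$$
\Pr_x[\mathcal RM(x)\not\succeq-\xi I]\le C_t^2r^4\xi^{-2}e^{-2c_tK^{2/5}} . \tag{8}
$$
Since $\mathcal R$ is linear and fixes constants, it commutes with affine maps and preserves affine equations.

Let $m$ be the number of constraints, and put $\eta'=\eta/m$. For each constraint $j$ we find a point $W_j$ in the convex hull of the values of $W$ such that $(\mathcal RW(x)+\eta'W_j)/(1+\eta')$ satisfies that constraint for most $x$.

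For a semidefinite constraint, put $M(x)=\ell_j(W(x))$ and restrict to the span of the ranges of these matrices. Choose $W_j$ to maximize $\det\ell_j$ over the convex hull, and rescale so that $\ell_j(W_j)=I$ (cf. [4]). First-order optimality gives $\mathrm{tr}\,M(x)\le r_j$. Now apply (8) to $M/r_j$ with $\xi=\eta'/r_j$.

For a four-dimensional constraint, let $\mathcal P\subseteq\mathcal K_j$ be the convex hull of the points $\ell_j(W(x))$. By John's theorem, its affine hull has coordinates in which $\mathcal P$ lies between the centered balls of radii $1$ and $4$. Choose $W_j$ so that $\ell_j(W_j)$ is the center.

Let $\xi=\eta'/10$, and take a $\xi$-net of the unit sphere with at most $(3/\xi)^4$ points. Write $h_{\mathcal P}$ for the support function. For each $e$ in the net, the function $h_{\mathcal P}(e)-e^\top\ell_j(W(x))$ takes values in $[0,8]$. By (8), for most $x$ the point $p=\ell_j(\mathcal RW(x))$ satisfies $e^\top p\le h_{\mathcal P}(e)+\xi$ on the whole net.

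These inequalities give $\|p\|\le5$. Then for every unit vector $e$,
$$
e^\top p\le h_{\mathcal P}(e)+10\xi\le(1+\eta')h_{\mathcal P}(e).
$$
Hence $p/(1+\eta')\in\mathcal P$.

The failure probabilities sum to $O\big((s/\eta)^8e^{-2c_tK^{2/5}}\big)<1$, so one $x$ works for all constraints. Let $W^0$ be the average of the $W_j$. For each $j$, the point in the statement is a convex combination of $(\mathcal RW(x)+\eta'W_j)/(1+\eta')$ and feasible points. It therefore satisfies constraint $j$. □

An inaccurate objective could still have an accurate minimizer. The next claim excludes this, even with infinitely many samples, where maximum likelihood returns the true parameter.

**Claim 2.** *For the models of Theorem 1 there is $c'>0$ such that the following holds for large $n$. Let $F$ be a convex formulation of size at most $\exp(c'n^{2/5})$ that is finite on $\Theta$. Then there is $\theta\in\Theta$ such that every minimizer $\hat\theta$ of $F(\vartheta)-\nabla A(\theta)^\top\vartheta$ over $\vartheta\in\Theta$ has $\|\hat\theta-\theta\|_1>c'n$.*

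**Proof:** Suppose that every $\theta$ has a minimizer within distance $c'n$. The function
$$
\hat F(\theta)=\inf_{\vartheta\in\Theta}\{F(\vartheta)+\|\theta-\vartheta\|_1\}
$$
is a convex formulation with $O(n)$ more constraints. Since $\|\nabla A\|_\infty\le1$, the optimality of $\hat\theta$ gives, for all $\theta,\theta'\in\Theta$,
$$
\hat F(\theta')\ge F(\hat\theta)+\nabla A(\theta)^\top(\theta'-\hat\theta)\ge\hat F(\theta)+\nabla A(\theta)^\top(\theta'-\theta)-2c'n .
$$
Apply this in both directions to consecutive points $j\theta/m$, for $0\le j\le m$. Up to an error $2mc'n$, the difference $\hat F(\theta)-\hat F(0)$ lies between the lower and upper Riemann sums for $A(\theta)-A(0)$. These sums differ by at most $2Bn/m$.

So a constant shift of $\hat F$ is within $(2mc'+2B/m)n$ of $A$ on $\Theta$. Taking $m$ large and then $c'$ small contradicts Theorem 1(c). □

Large factors and large degrees are not essential. The same separation from Gibbs sampling occurs in Ising models as soon as the couplings pass the tree uniqueness threshold.

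**Claim 3.** *Let $d\ge3$ and $(d-1)\tanh J>1$. For each model of Theorem 1 there is an Ising model with $O(n)$ vertices, maximum degree $d$, couplings in $[-J,J]$, and fields affine in $\theta$, with the following properties. Its Gibbs sampler has relaxation time $O(n)$ for all $\theta\in\Theta$. Every convex formulation within $\mathcal E/2$ of its log-partition function on $\Theta$ has size at least $\exp(cn^{2/5})$.*

**Proof:** Here "bounded" means independent of $n$.

*Pairwise factors.* We first add hidden spins (cf. [3]). Summing out a spin joined to a set $S$ contributes $\ln2\cosh(a_0+\sum_{i\in S}a_iy_i)$. The coefficient of $y^S$ in this function is continuous, is odd in each $a_i$ with $i\in S$, and is not identically zero because $\ln\cosh$ is not a polynomial. So boundedly many hidden spins produce any bounded coefficient.

Treat the monomials of each factor in decreasing order of degree. This gives an Ising model with bounded degree and bounded parameters whose marginal is $p_\theta$. Its log-partition function is $A$ plus a constant.

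*An exact gadget.* We adapt the phase gadgets of [23]. We claim that there is $m>0$ such that, for every $\ell$, some model with maximum degree $d$ and couplings in $[-J,J]$ has $\ell$ terminals of degree two with joint law exactly
$$
\nu(y)=\frac12\sum_{x=\pm1}\prod_{i\le\ell}\frac{1+mxy_i}2 .
$$
We call $x$ the phase.

By Theorem 2.4 of [16], zero-field models with coupling $J$ on $d$-regular graphs of growing girth converge locally to the equal mixture of the plus and minus measures on the tree. On a ball, these are the Ising measures with fields $\pm h_0$ at the leaves, where $h_0>0$.

Delete the interior of a typical ball of large fixed radius. The law of its boundary then tends to the equal mixture of independent spins with mean $\tanh h_0$ and independent spins with mean $-\tanh h_0$. Attach pendant terminals to $\ell$ boundary vertices, with coupling $J$. Their law is arbitrarily close to $\nu$, with $m=\tanh h_0\tanh J$.

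To remove the error we attach a correcting network. Join each terminal $i$ to a zero-field binary tree with couplings $J$ and one leaf $\xi_{i,S}$ for each $S\subseteq[\ell]$ that contains $i$. For each nonempty $S$, take a separate path $(\zeta_{i,S})_{i\in S}$ with couplings $J$ and nonzero joint cumulant. Strongly negative fields achieve this, since the leading Mayer coefficient is $(e^{4J}-1)^{|S|-1}$.

Join $\xi_{i,S}$ to $\zeta_{i,S}$ with coupling $\varepsilon$, except that the coupling is $\varepsilon\alpha_S$ for the smallest $i\in S$. Summing out the network adds a function $\Gamma(y)$ to the log-weight of the terminals.

Expand $\Gamma$ in cumulants. A term contributes to the coefficient of $y^S$ only if it uses an edge at the tree of every $i\in S$. At order $\varepsilon^{|S|}$ all these edges must meet the same path, since different paths are independent. Hence
$$
\hat\Gamma(S)=\varepsilon^{|S|}\big(c_S\alpha_S+\ell_S(\alpha)+O(\varepsilon)\big),
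$$
where $c_S\ne0$, $\ell_S$ is affine in the $\alpha_{S'}$ with $S'\supsetneq S$, and the remainder is analytic.

The leading map is triangular and invertible. By the inverse function theorem, for a small fixed $\varepsilon$ the coefficients $(\hat\Gamma(S))_{S\ne\emptyset}$ range over a neighborhood of zero. The network depends only on $\ell$ and $J$, so it corrects any sufficiently accurate gadget to $\nu$.

*Assembly.* Replace each vertex of the pairwise model by a gadget, and let $\ell_0$ be a large constant. Replace an edge of coupling $J'$ by $\ell_0$ edges of coupling $a$ between unused terminals, where $\ell_0\,\mathrm{artanh}(m^2\tanh a)=J'$. This couples the two phases by exactly $J'$, and $|a|\le J$ for large $\ell_0$.

A field $a$ on $\ell_0$ unused terminals contributes $\ell_0\ln(\cosh a+mx\sinh a)$. We use this to reproduce the fixed fields exactly. For $\theta_v$ we take $a=\theta_v/(m\ell_0)$, which contributes $\theta_vx+O(1/\ell_0)$.

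The phases of the original variables then have law $p_{\theta'}$ for a bounded $\theta'$. Up to a constant, the log-partition function is within $O(n/\ell_0)\le\mathcal E/2$ of $A(\theta)$. The size bound follows from Theorem 1(c).

*Relaxation time.* Suppose a model with bounded degree and bounded potentials satisfies $\mathrm{Var}\,g\le O(1)\,\mathbb E\|\nabla g\|^2$. Extend it by conditionally independent bounded blocks of spins, with conditional probabilities bounded below. Assume that each block depends on boundedly many old spins, and that each old spin affects boundedly many blocks. Then the extension satisfies the same kind of inequality.

To see this, write $\mathrm{Var}\,g=\mathbb E\,\mathrm{Var}(g\mid y)+\mathrm{Var}\,\mathbb E[g\mid y]$, where $y$ denotes the old spins. The first term is controlled by independence. For the second, couple the new spins before and after a flip of $y_i$ so that only the blocks affected by $i$ differ. The change in $\mathbb E[g\mid y]$ is then an average of sums of boundedly many single-flip differences of $g$, at configurations of comparable probability. Cauchy–Schwarz finishes the estimate.

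Start from (2) and apply this three times, adding the hidden phases, the terminals, and the remaining gadget vertices. Then restrict to functions that ignore the phases. As all potentials are bounded, the resulting inequality gives relaxation time $O(n)$. □

## References

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.

[2] C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics*, 190, 2019.

[3] G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.

[4] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153, 2015.

[5] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 178, 2020.

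[6] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, 2015.

[8] B. Ghazi and E. Lee. LP/SDP hierarchy lower bounds for decoding random LDPC codes. *SODA*, 2015.

[9] A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. *AISTATS*, 2007.

[10] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

[11] T. Hazan and R. Urtasun. Approximated structured prediction for learning large scale graphical models. arXiv preprint, 2010.

[12] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.

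[13] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[14] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[15] V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the AMS*, 123, 1995.

[16] A. Montanari, E. Mossel, and A. Sly. The weak limit of Ising models on locally tree-like graphs. *Probability Theory and Related Fields*, 152, 2012.

[17] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[18] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

[19] A. Risteski. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. *COLT*, 2016.

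[20] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64, 2017.

[21] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.

[22] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42, 1996.

[23] A. Sly and N. Sun. The computational hardness of counting in two-spin models on d-regular graphs. *FOCS*, 2012.

[24] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.
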